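# The Price of No Repacking in Peer-to-Peer Video-on-Demand Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the loss can be made in the large-catalogue model of Tan and Massoulié when a stream, once started, cannot be moved. There are $B\to\infty$ boxes, each storing $M$ contents and serving $U$ streams, and $\alpha B$ contents whose request rates are arbitrary but bounded away from zero. At critical load and with exponential durations, we prove that the least loss over all placements and routing policies is $(1+o(1))\frac{\alpha}{U}\frac{\log_2\ln M}{M}$ as $M\to\infty$. The lower bound holds for every duration law, and even if caches are updated $M^{1-a}$ times per request, for fixed $a>0$. The optimum is attained by placing contents along walks in an expander. Filling cache positions independently from one distribution loses $\Omega(\ln M/M)$ under every routing policy. We then consider a fixed load $\rho<1$. For fixed caches and every duration law, the least loss is $\exp(-(1+o(1))(1-\rho)\frac{U}{\alpha}M\ln M)$.

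## I. Introduction

A peer-assisted video service relieves its data center by streaming from many small boxes. A request is lost to the data center when no box that stores the video has bandwidth to spare. If the catalogue grows with the number of boxes, the main design question is how much loss a given cache size $M$ forces.

Tan and Massoulié [1] showed that the loss is bounded away from zero when $M$ is bounded. They also showed that, below critical load, a random placement makes it vanish as $M\to\infty$. Their analysis allows *repacking*: ongoing streams may be moved between boxes to make room for a new one. Their simulations, with $M=10$, suggest that repacking can largely be dropped.

In this paper we determine how far their guarantees can be improved by systems that drop it altogether. We optimize jointly over placement, routing and admission. Throughout, the number of boxes tends to infinity before $M$ does, and request rates are bounded away from zero.

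The relevant quantity is the *headroom*: the mean number of idle upload slots that can serve a content, averaged over the catalogue. With exponential durations and near critical load, we show that a headroom of about $\log_2\ln(1/x)$ is necessary and sufficient for a small loss $x\ge M^{-2}$. Our main conclusions are as follows.

- **Critical load.** With exponential durations, the optimal loss at $\rho=1$ is
$$\frac{\alpha}{UM}\big(\log_2\ln M+O(\ln\ln\ln M)\big).$$
The lower bound holds for every duration law, and also when caches are rewritten up to $M^{1-a}$ times per request. The large-catalogue placement of [1] loses at least $(1-o(1))\frac{\alpha}{U}\frac{\ln M}{M}$, however requests are routed.

- **Underload.** For fixed $\rho<1$, fixed caches and every duration law, the optimal loss is
$$\exp\Big(-(1-\rho)\frac U\alpha M\ln M+O(M\ln\ln M)\Big).$$
The proof of [1, Theorem 3] gives polynomial decay, while [1, Corollary 2] gives a lower bound $e^{-O(M\ln M)}$. Our scheme reaches the latter order without using repacking.

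These results bear on two questions raised at the end of [1]. They cover Zipf popularities of exponent less than one, and they limit what adaptive cache updates can gain at critical load.

Section II discusses earlier work and Section III sets up the model. Section IV treats loads near one, and Section V treats underloaded systems. The analysis of the expander placement is in the Appendix.

## II. Related Work

The closest work is by Leconte, Lelarge and Massoulié. In [2] they studied the matching of a single batch of requests on a random placement. Greedy matching degrades severely near critical load, whereas a maximum matching has an inefficiency exponentially small in the storage size. In [3] they studied the dynamic model without repacking that we use here, with random placements and uniformly random routing. A mean-field heuristic gave them an optimized replication, with loss exponentially small in the storage size in underload. Neither paper bounds the loss over all placements and routing policies in the dynamic model.

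Sparse compatibility graphs are also studied in process flexibility. Chen, Zhang and Zhou [4] found order-optimal designs. Li, Niu, Wei and Xu [5] recently proved that random regular graphs attain the sharp degree threshold. In those models all demand is seen before any of it is assigned.

Our methods owe much to balanced allocations. Azar et al. [6] introduced layered induction, together with a lower-bound argument that squares a density in each phase. Our routing rule is Vöcking's Always-Go-Left rule [7], and the generalized Fibonacci recursion in its analysis is his. Vöcking also proved a matching lower bound for any distribution of $d$ choices. Later work covers queueing versions [8], heavy load [9], random deletions [10], and choices restricted by a graph [11], [12]. We borrow a two-sided exponential potential from Peres, Talwar and Wieder [12].

In that literature the number of choices per request is limited and the objective is the maximum load. Here a request has on average $M/\alpha$ choices, the designer selects the graph, and the objective is the lost fraction of traffic. The lower bound must therefore charge for idle slots instead of choices. The upper bound must work at critical load with degrees that stay bounded as the system grows.

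Finally, the scheme of Section V uses the classical idea of routing overflow traffic to spare capacity; see Kelly [13] for background on loss networks.

## III. Model Description

We use the Distributed Server Network of [1]. Each of $B$ boxes has $U$ upload *slots* and a cache of at most $M$ contents. There are $C=\alpha B$ contents. Requests for content $c$ form a Poisson process of rate $\nu_c$, independently over $c$. The total rate is $\Lambda=\rho UB$. Durations are i.i.d., positive, and have mean one.

**Assumption 1.** There is a constant $\nu_0>0$ such that $\nu_c\ge\nu_0$ for all $c$ and $B$. ⋄

This includes the content classes of [1]. It also includes Zipf laws of exponent $s<1$, for which $\nu_c\ge(1-s)\rho U/\alpha$. We write $\gamma=U/(\alpha\nu_0)$. Unspecified constants may depend on $\alpha$, $U$, $\nu_0$ and the duration law.

A *scheme* consists of a placement and a policy. The system starts empty. On arrival, a request is either rejected or given an idle slot at a box that stores its content. **It keeps this slot until it ends.** The decision may use randomization and the whole past, including the end times of ongoing streams. The duration of a request is revealed only after the decision on that request.

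A scheme is *static* if its caches never change. More generally, a policy may make *writes*, each of which replaces one content in one cache. Writes leave ongoing streams undisturbed, and a request can only use a copy written before its arrival. A scheme has *write rate* at most $w$ if the expected number of writes in $[0,t]$ is at most $w\Lambda t+o(t)$. The demand-driven update rule of [1] has $w\le1$.

The *loss* of a scheme is
$$\varepsilon=\liminf_{t\to\infty}\frac{\mathbb E[\text{rejections in }[0,t]]}{\Lambda t}.$$
Time averages are taken along horizons attaining this limit inferior. Our upper bounds also hold for the limit superior. By Little's law, the mean number of idle slots is $UB(1-\rho+\rho\varepsilon)$. Each slot can serve at most $M$ contents, so we define the *headroom* as
$$K=\frac{UM}{\alpha}(1-\rho+\rho\varepsilon),\qquad\text{equivalently}\qquad \varepsilon=1-\frac1\rho+\frac{\alpha K}{\rho UM}.\tag{1}$$

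Let $\varepsilon^*$ be the infimum of the loss over static schemes. An estimate for $\varepsilon^*$ means that both its limit inferior and its limit superior as $B\to\infty$ satisfy the estimate, along any sequence of popularity profiles obeying Assumption 1.

Both of our constructions begin by evening out the popularities. An *item* is a Poisson substream of the requests for one content. To store an item is to store that content.

**Lemma 1.** Let $\nu_1>0$ and let $Q$ be a positive integer. The traffic can be split into independent items of rate at most $\nu_1$, grouped into $Q$ *bundles*, so that each bundle has at most $\lceil(C+\Lambda/\nu_1)/Q\rceil$ items and total rate within $\nu_1$ of $\Lambda/Q$. ⋄

*Proof.* Split content $c$ by random marking into $\lceil\nu_c/\nu_1\rceil$ items of equal rate. This gives at most $C+\Lambda/\nu_1$ items. Deal them cyclically to the bundles in decreasing order of rate. The first bundle is heaviest and the last is lightest. The last is at least as heavy as the first with its first item removed, so bundle rates differ by at most $\nu_1$. ∎

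## IV. Optimal Content Placement near Critical Load

### A. Necessity of Idle Bandwidth

We first show that a small loss requires a large headroom under every scheme.

**Theorem 1.** For every duration law there are constants $M_0$ and $x_0>0$ with the following property. Let $M\ge M_0$, let $\rho\le2$, and let $B$ be arbitrary. If a scheme has loss $\varepsilon$ and write rate at most $w$, and $\varepsilon+w/M\le x$ for some $x\in(0,x_0]$, then
$$K\ \ge\ J-\log_2\ln J-7,\qquad\text{where } J=\log_2\ln(1/x).\qquad\diamond$$

The idea is that contents with few idle slots must share those slots, because idle slots are scarce. A request for one such content therefore takes a slot from many others.

The proof observes the system in a short window, a construction we use again in Section V. Fix $\Delta>0$ and a large horizon $t$. Draw $t_0$ uniformly from $[0,t-\Delta]$, independently of the system. Expectations below include this draw.

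Call a request *long* if its duration exceeds $\Delta$. Call a slot *available* if at time $t_0$ it is idle or carries a stream that ends by $t_0+\Delta$. Let $T$ be the number of available slots. For $s\in[0,1]$, let $X_c(s)$ count the available slots that belong to a box holding $c$ at time $t_0$ and have received no long request during $(t_0,t_0+s\Delta]$.

**Lemma 2.** Each $X_c$ is nonincreasing. If a request for $c$ in the window is accepted by a box that held $c$ at $t_0$, it takes a slot counted by $X_c$. Moreover, as $t\to\infty$,
$$\frac1C\sum_c\mathbb EX_c(0)\ \le\ \frac{M\,\mathbb ET}{C}\ \le\ K+\frac{\rho UM\Delta}{\alpha}+o(1).\qquad\diamond\tag{2}$$

*Proof.* Monotonicity is immediate. A slot that is unavailable, or has received a long request, stays busy for the rest of the window; this gives the second claim. Each available slot is counted for at most $M$ contents. The expected number of idle slots at $t_0$ is $KC/M+o(1)$, and the expected number of streams ending in the window is at most $\Lambda\Delta+o(1)$. This gives (2). ∎

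*Proof of Theorem 1.* We may assume $K\le J$. Take $\Delta=\alpha/(UM)$, with $M_0$ so large that a request is long with probability at least $1/2$. For a large horizon, (2) gives
$$M\,\mathbb ET/C\le K+3\le J+3.$$

Draw the policy's randomization in advance. At each instant, the past then determines what the policy would do with a request for any given content. Let $\mathcal G(s)$ be the set of contents $c$ for which a request at time $t_0+s\Delta$ would be accepted by a box that held $c$ at $t_0$. Put
$$f_k(s)=\frac{\mathbb E|\{c:X_c(s)\le k\}|}{C},\qquad \psi(s)=1-\frac{\mathbb E|\mathcal G(s)|}{C}.$$
Each $f_k$ is nondecreasing. By Lemma 2, $f_0\le\psi$ almost everywhere.

A content outside $\mathcal G(s)$ either would be rejected or has been written during the window. Each content of the first kind generates rejections at rate at least $\nu_0$. In expectation, the window contains at most $\varepsilon\Lambda\Delta+o(1)$ rejections and $w\Lambda\Delta+o(1)$ writes. Hence, for a large horizon,
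$$\int_0^1\psi(s)\,ds\le\rho\gamma\varepsilon+\rho w/M+o(1)\le(2\gamma+3)x.\tag{3}$$

Fix $k\ge1$ and an instant $s$. Let $\mathcal A=\{c\in\mathcal G(s):X_c(s-)=k\}$, and let $a_b$ be the number of contents in $\mathcal A$ that would be routed to box $b$. A long request for any of these $a_b$ contents lowers $X_c$ to $k-1$ for all of them. At most $T$ boxes have $a_b>0$. On the time scale $s$, the count $|\{c:X_c\le k-1\}|$ therefore has drift at least
$$\frac{\nu_0\Delta}{2}\sum_ba_b^2\ \ge\ \frac{\nu_0\Delta}{2}\,\frac{|\mathcal A|^2}{T},$$
where $0/0=0$. By Cauchy–Schwarz, $\mathbb E[|\mathcal A|^2/T]\ge(\mathbb E|\mathcal A|)^2/\mathbb ET$. Also $\mathbb E|\mathcal A|\ge C(f_k-f_{k-1}-\psi)$ for almost every $s$. Thus, for $s<s'$,
$$f_{k-1}(s')-f_{k-1}(s)\ \ge\ \frac{1}{2\gamma(J+3)}\int_s^{s'}(f_k-f_{k-1}-\psi)_+^2 .\tag{4}$$

Let $j=\lfloor J-\log_2(5\ln J)\rfloor$, so that $j+1\le J$. For $0\le k\le j$, set $s_k=1-(k+1)/J$ and $p_k=f_k(s_k)$. By (3), the mean of $\psi$ over any interval of length $1/J$ is at most $(2\gamma+3)Jx$. The interval $[s_0,1]$ gives $p_0\le(2\gamma+3)Jx$.

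On $[s_k,s_{k-1}]$ we have $f_k\ge p_k$ and $f_{k-1}\le p_{k-1}$. So (4) and Jensen's inequality yield
$$p_k\le p_{k-1}+(2\gamma+3)Jx+\sqrt{2\gamma J(J+3)\,p_{k-1}}.$$
If $x_0$ is small enough, it follows that $p_0\le J^4x$ and $p_k\le J^2\sqrt{\max(p_{k-1},x)}$. By induction,
$$p_k\le J^4x^{2^{-k}}.$$
In particular, $f_j(0)\le p_j\le J^4\exp(-2^{J-j})\le1/J$. Returning to (2),
$$K+3\ \ge\ (j+1)(1-f_j(0))\ \ge\ (j+1)(1-1/J)\ \ge\ j .$$
Since $j\ge J-\log_2\ln J-4$, the theorem follows. ∎

**Corollary 1.** Let $\rho=1$ and fix $a\in(0,1]$. For every duration law and every $B$, each scheme with write rate at most $M^{1-a}$ satisfies, as $M\to\infty$,
$$\varepsilon\ge\frac{\alpha}{UM}\big(\log_2\ln M-O(\ln\ln\ln\ln M)\big).\qquad\diamond$$

*Proof.* This is clear if $\varepsilon>M^{-a/2}/2$. Otherwise apply Theorem 1 with $x=M^{-a/2}$, and use (1). ∎

### B. Inefficiency of Independent Placement

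The modified proportional-to-product placement of [1] fills the $MB$ cache positions independently, according to popularity. No placement of this kind comes near the bound above.

**Theorem 2.** Let $\rho=1$, fix any duration law and $\eta\in(0,1)$, and let $M$ be large enough. Fill the cache positions independently from any one distribution on the contents. With probability tending to one as $B\to\infty$, every static scheme using the resulting placement has
$$\varepsilon\ge(1-\eta)\frac{\alpha}{U}\frac{\ln M}{M}.\qquad\diamond$$

*Proof.* Put $\xi=\eta/2$ and $\beta=(1-\xi)\alpha\ln M/M$. Call a content *light* if its sampling probability is at most $(1+\xi)/C$. At least $\xi C/2$ contents are light.

Fix a set of $\lfloor\beta B\rfloor$ boxes. For large $B$, the expected number of light contents absent from all of them is at least
$$\frac{\xi C}{2}\Big(1-\frac{1+\xi}{C}\Big)^{M\beta B}\ \ge\ \mu:=\frac{\xi C}{4}M^{-1+\xi^2}.$$
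Empty-bin indicators are negatively associated, so their sums obey the Chernoff bounds [14]. Hence fewer than $\mu/2$ contents are absent with probability at most $e^{-\mu/8}$. There are only $\exp(O(B\ln^2M/M))$ sets of $\lfloor\beta B\rfloor$ boxes. With probability tending to one, each of them misses at least $\mu/2$ contents.

Take such a placement and any policy. Let $\pi$ be the limiting fraction of time, along a subsequence of horizons, during which at most $\beta B$ slots are idle. At those times rejections occur at rate at least $\nu_0\mu/2$. Together with Little's law, this gives
$$\varepsilon\ge\frac{\pi\xi}{8\gamma}M^{-1+\xi^2}\qquad\text{and}\qquad \varepsilon U\ge(1-\pi)\beta .$$
If $\varepsilon>\beta/U$ we are done. Otherwise the first inequality forces $\pi\le\xi$ for large $M$, and the second gives the claim. ∎

### C. The Expander-Walk Placement Strategy

Let $1/2\le\rho\le2$. Fix a small target $x\ge M^{-2}$, and again put $J=\log_2\ln(1/x)$. Let $d$ be the least even integer with $2^d\ge4J$, so that $d=O(\ln\ln\ln M)$. Let $D$ be the largest even integer with $D^{d-1}\le\sqrt M$. Set
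$$h=\Big\lfloor\frac{M-2\sqrt M}{d(\alpha+2UM^{-1/4})}\Big\rfloor,\qquad H=Uh,\qquad n=\Big\lfloor\frac{B}{dh}\Big\rfloor,\qquad \sigma=\frac{2}{\sqrt D}.$$

We use the following consequence of Friedman's theorem [15]. For even $D\ge4$ and all large $n$, there is a $D$-regular multigraph on $n$ vertices whose transition matrix has norm at most $2/\sqrt D$ on the vectors orthogonal to constants. Fix such a graph. A *walk* will mean a walk $(v_0,\dots,v_{d-1})$ in it, counted with edge multiplicities.

---
**Expander-Walk Placement**

1. Form $dn$ disjoint *clusters* of $h$ boxes, indexed by pairs $(g,v)$ of a *layer* $g\in\{0,\dots,d-1\}$ and a vertex $v$.
2. Apply Lemma 1 with $\nu_1=M^{1/4}$ and $Q=nD^{d-1}$, and assign one bundle to each walk.
3. Store the bundle of $(v_0,\dots,v_{d-1})$ in every box of the clusters $(0,v_0),\dots,(d-1,v_{d-1})$.

---

Each cluster lies on $D^{d-1}\le\sqrt M$ walks. A box therefore stores at most $(\alpha+2UM^{-1/4})B/n+\sqrt M$ items, which is at most $M$ for large $B$. The mean bundle rate is $\Omega(\sqrt M)$. Hence, for large $M$,
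$$\text{every bundle has between $0.99$ and $1.01$ times the mean rate.}\tag{5}$$

Let $Y_u\in\{0,\dots,H\}$ be the number of idle slots of cluster $u$, and let $\bar Y$ be its average over all clusters. The *level* of a cluster $u$ in layer $g$ is $dY_u+g$. Define
$$\lambda_0=\frac{\Lambda}{dn},\qquad \ell_0=\lceil J\rceil+11d,\qquad \theta=\ln1.01,\qquad y_0=\frac{\ell_0}{d}+2+\frac{\ln160}{\theta}.$$

---
**Highest-Level Acceptance Rule**

1. If $\bar Y<y_0$, keep an arriving request with probability $\min\{1,(H-y_0-1)/\lambda_0\}$ and reject it otherwise. If $\bar Y\ge y_0$, keep it.
2. Send a kept request to the cluster of highest level on the walk of its bundle. Serve it there if that cluster has an idle slot, and reject it otherwise.

---

Step 2 chooses a cluster with the most idle slots and breaks ties by layer, as in [7]. All boxes in a cluster have the same cache, so any of its idle slots will do.

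**Theorem 3.** Suppose durations are exponential. There are constants $x_1,c_1>0$ such that, for $1/2\le\rho\le2$ and $M^{-2}\le x\le x_1$, this static scheme satisfies
$$\limsup_{B\to\infty}\varepsilon\ \le\ \max\Big\{x,\ 1-\frac1\rho+\frac{\alpha\,(J+c_1\ln J)}{\rho UM}\Big\}.\qquad\diamond$$

The proof is in the Appendix.

### D. Optimality of Expander-Walk Placement

We can now state our main result.

**Theorem 4.** Suppose durations are exponential. Let $\rho\ge1$, and let $\delta=\rho-1+1/M$ be below a sufficiently small constant. Then, uniformly in $\rho$ and $M$,
$$\varepsilon^*=1-\frac1\rho+\frac{\alpha}{\rho UM}\big(J+O(\ln J)\big),\qquad J=\log_2\ln\frac1\delta .$$
In particular, at $\rho=1$,
$$\varepsilon^*=\frac{\alpha}{UM}\big(\log_2\ln M+O(\ln\ln\ln M)\big).\qquad\diamond$$

*Proof.* For the upper bound, apply Theorem 3 with $x=\delta^2$, for which $\log_2\ln(1/x)=J+1$. Once $\alpha J\ge U$, the second term of the maximum is at least $\delta/2\ge x$.

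For the lower bound, by (1) it suffices to consider schemes with $K\le J$. These have $\varepsilon\le\delta(1+\alpha J/U)\le\sqrt\delta$. Theorem 1 with $x=\sqrt\delta$ and $w=0$ gives $K\ge J-\log_2\ln J-8$. ∎

**Remark 1.** Theorems 1 and 3 also give a dimensioning rule on both sides of critical load. Under the hypotheses of Theorem 3, with $x$ small and $J=\log_2\ln(1/x)$, consider the quantity $\frac{UM}{\alpha}(1-\rho+\rho x)$. Loss at most $x$ is attainable as $B\to\infty$ if this quantity is at least $J+c_1\ln J$. No static scheme attains it if the quantity is less than $J-\log_2\ln J-7$. ⋄

## V. Optimal Content Placement in Underloaded Systems

For fixed $\rho<1$ the headroom is of order $M$. The dominant cause of loss is then a burst of requests for a single content. Without repacking, a short burst can only use slots that are already idle or about to become so. This accounts for the factor $1-\rho$ in the exponent.

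### A. The Home-and-Reserve Placement Strategy

Put
$$\alpha'=\alpha+\frac{U}{\ln M},\qquad h=\Big\lceil\frac{\rho M}{\alpha'}+M^{2/3}\Big\rceil,\qquad r=\Big\lfloor\frac M{\alpha'}\Big\rfloor-h-1.$$
Thus $r=(1-\rho)M/\alpha-O(M/\ln M)$. Let $Q$ be the least multiple of $M^r$ that is at least $\alpha'B/M$. Lemma 1 with $\nu_1=\ln M$ gives $Q$ bundles of at most $M$ items. Pad each to exactly $M$ with items of rate zero.

---
**Home-and-Reserve Placement and Acceptance Rule**

1. Give each bundle $h$ *home* boxes, each storing its $M$ items.
2. Divide the bundles into groups of $M^r$. Within a group, index the bundles by $z\in\{1,\dots,M\}^r$ and the items by $(i,z)$, where $1\le i\le M$.
3. For each group, each $i$ and each axis-parallel line in $\{1,\dots,M\}^r$, create a *reserve* box storing the $M$ items $(i,z)$ with $z$ on that line.
4. Serve a request at a home box if possible, and otherwise at any of the $r$ reserve boxes of its item. Reject it if these are all full.

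---

This uses $Q(h+r)\le(\alpha'B/M+M^r)(M/\alpha'-1)$ boxes, which is at most $B$ for large $B$.

### B. Optimality of Home-and-Reserve Placement

**Theorem 5.** Fix $\rho\in(0,1)$ and any duration law. As $M\to\infty$,
$$\varepsilon^*=\exp\Big(-(1-\rho)\frac U\alpha M\ln M+O(M\ln\ln M)\Big),$$
and the home-and-reserve scheme attains this estimate. ⋄

*Proof.* We first bound the loss of the scheme. Call a request *alive* from its arrival until its duration has elapsed, whether or not it was accepted. The number of alive requests of a bundle is Poisson with mean at most $a=\rho UM/\alpha'+\ln M$.

Say that a bundle *spills* at time $t$ if one of its alive requests found its home boxes full on arrival. This event depends only on that bundle's own requests. Its probability is at most the expected number of such requests. As durations have mean one, that number is at most
$$p:=a\,\Pr(\mathrm{Poi}(a)\ge Uh)=e^{-\Omega(M^{1/3})}.$$

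Fix an item and a time $t$. Let $Z$ be the number of its alive requests, a Poisson variable of mean at most $\ln M$. Call one of its reserve boxes *tainted* if any of the $M-1$ other items stored there belongs to a spilling bundle. Let $R$ be the number of tainted boxes.

The $r(M-1)$ bundles involved are distinct, and none is the item's own bundle. So the boxes are tainted independently of each other and of $Z$, each with probability at most $Mp$. An untainted box serves only the fixed item. A rejection at time $t$ therefore requires $Z+UR\ge Ur$. With $y=M/\ln M$, Markov's inequality gives
$$\Pr(Z+UR\ge Ur)\le y^{-Ur}e^{y\ln M}(1+Mp\,y^U)^r=(1+o(1))\,e^{M}y^{-Ur}.$$
This holds for every item and every time, and proves the upper bound.

For the lower bound, consider any static scheme. We may assume $\varepsilon\le1/M$. Use the window of Section IV-A with $\Delta=1/\ln M$, and put
$$m=\lceil K+UM\Delta/\alpha\rceil+2=(1-\rho)UM/\alpha+O(M/\ln M).$$
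For a uniformly chosen content and a large horizon, (2) gives $\mathbb EX_c(0)\le m-1$. Hence $X_c(0)<m$ with probability at least $1/m$.

If such a content receives $m$ long requests in the window, Lemma 2 shows that one of them is rejected. Given the past at $t_0$, the number of its long requests is Poisson with mean at least $\zeta=\nu_0\Delta/2$, and $\zeta\le1$ for large $M$. Counting rejections in the window and letting the horizon grow, we obtain
$$\varepsilon\Lambda\Delta\ \ge\ \frac Cm\cdot\frac{e^{-1}\zeta^m}{m!}.$$
Therefore $\ln(1/\varepsilon)\le m\ln m+O(m\ln\ln M)$, as required. ∎

## VI. Conclusion

We have identified the best performance available without repacking in the large-catalogue limit, for request rates bounded away from zero. At critical load with exponential durations, the optimal loss is asymptotic to $\frac\alpha U\log_2\ln M/M$. Independent placement misses this by an unbounded factor, and cache updates at rate $M^{1-a}$ do not improve even the constant. At fixed load $\rho<1$, the optimal exponent for static schemes is asymptotic to $(1-\rho)\frac U\alpha M\ln M$, for every duration law.

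Two questions remain open. Our critical-load lower bound covers the equal durations assumed in the model of [1], but we have proved the matching upper bound only for exponential durations, which are those used in its simulations. Also, our constructions need $B$ to be large in terms of $M$, and we have not determined how large it must be.

## Appendix: Proof of Theorem 3

The vector $(Y_u)$ is a finite Markov chain in which the all-idle state is reachable from every state. We work under its unique stationary law and write $\mathcal L$ for its generator. The parameters $M,x,\rho$ are fixed, and "w.h.p." means with probability tending to one as $B\to\infty$.

Taking $x_1$ small makes both $J$ and $M$ large. Since $J\le\log_2(2\ln M)$, we may assume
$$d\ge8,\quad \sigma\le\tfrac1{32},\quad \ell_0+d\le2J,\quad y_0+1\le \tfrac H2,\quad 32J(2\sigma)^{d-1}\le M^{-1/5}.\tag{6}$$
For the last inequality, $D\ge\frac12M^{1/(2d-2)}$ gives $(2\sigma)^{d-1}\le6^dM^{-1/4}$, and $6^d\le(16J)^3$.

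Let $\lambda$ be the state-dependent rate of kept requests, divided by $dn$. We have $\rho H\le\lambda_0\le\rho H(1+1/n)$, so $H/3\le\lambda\le3H$ in every state. We proceed in five stages.

### 1) A drift criterion

**Lemma 3.** Let $V$ be a function of the state that is bounded uniformly in $n$ and has jumps $O(1/n)$. Suppose $\mathcal LV\le-\kappa$ on $\{V>v\}\cap\mathcal E$, where $v$ and $\kappa>0$ do not depend on $n$ and the event $\mathcal E$ holds w.h.p. Then $\mathbb E(V-v)_+\to0$. ⋄

*Proof.* The function $\phi(z)=(z-v)_+^2$ satisfies $\phi(z+u)\le\phi(z)+\phi'(z)u+u^2$. The total jump rate is $O(n)$. By stationarity,
$$0=\mathbb E\,\mathcal L\phi(V)\le2\,\mathbb E[(V-v)_+\mathcal LV]+O(1/n).$$
Since $\mathcal LV$ is bounded, the right side is at most $-2\kappa\,\mathbb E(V-v)_++o(1)$. ∎

When $\bar Y<y_0$, the acceptance rule gives $\mathcal L\bar Y\ge H-\bar Y-\lambda\ge1$. Lemma 3 applied to $-\bar Y$ shows that
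$$\bar Y\ge y_0-1\quad\text{w.h.p.}\tag{7}$$

### 2) Counting walks

The following estimates use standard expander arguments; see [16].

**Lemma 4.** Let $A_0,\dots,A_{d-1}$ be vertex sets with densities $a_0,\dots,a_{d-1}$, and let $\bar a$ be the mean density. Let $W$ be the fraction of walks with $v_g\in A_g$ for every $g$.

(a) If $b_g\ge\max(a_g,\sigma)$ for all $g$, then $W\le2^{d-1}\prod_gb_g$.

(b) If $a_g\le b\le\sigma$ for all $g$, then $W\le b(2\sigma)^{d-1}$.

(c) Always, $W\le(\bar a+\bar a^2)/2$. ⋄

*Proof.* The transition matrix is the averaging matrix plus a matrix of norm at most $\sigma$. Its $A_g\times A_{g+1}$ block thus has norm at most $\sqrt{a_ga_{g+1}}+\sigma$. Multiplying the blocks gives
$$W\le\sqrt{a_0a_{d-1}}\prod_{g=0}^{d-2}\big(\sqrt{a_ga_{g+1}}+\sigma\big),$$
which implies (a) and (b).

Since $d$ is even, some pair of consecutive layers has mean density $m=(a_g+a_{g+1})/2\le\bar a$. Keep only these two constraints, and apply the spectral bound to the centered indicators of $A_g$ and $A_{g+1}$. This gives
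$$W\le a_ga_{g+1}+\sigma\sqrt{a_g(1-a_g)a_{g+1}(1-a_{g+1})}\le m^2+\sigma m(1-m)\le\frac{m+m^2}{2},$$
which proves (c). ∎

### 3) Most clusters have enough idle slots

Let $\Phi_\pm=\frac1{dn}\sum_ue^{\pm\theta Y_u}$, $V=\ln(\Phi_+\Phi_-)$, and $\tau=e^\theta-1=0.01$. By concavity of the logarithm,
$$\mathcal LV\le\frac{\mathcal L\Phi_+}{\Phi_+}+\frac{\mathcal L\Phi_-}{\Phi_-}.\tag{8}$$
We bound the contributions of departures and arrivals to the right side.

Departures raise $Y_u$ at rate $H-Y_u$, a decreasing function of $Y_u$. By Chebyshev's sum inequality, they contribute at most
$$(H-\bar Y)\Big(\tau-\frac{\tau}{1+\tau}\Big)\le\tau^2H .$$

For a walk, let $Z$ be the largest $Y_u$ among its clusters. Arrivals contribute $\lambda\tau$ times the traffic-weighted mean of
$$\Big(\frac{e^{-\theta Z}}{\Phi_-}-\frac{e^{\theta Z}}{(1+\tau)\Phi_+}\Big)\mathbf 1_{\{Z>0\}}.$$
The bracket is nonnegative at $Z=0$, because $\Phi_-\le1\le\Phi_+$. So dropping the indicator gives an upper bound. Let $R_\pm$ be the mean of $e^{\pm\theta Z}/\Phi_\pm$ over uniform walks. By (5), arrivals contribute at most $\lambda\tau(1.01R_--0.98R_+)$.

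With the state held fixed, let $Y,Y'$ be the idle counts of two independent uniform clusters. Apply Lemma 4(c) to the sets $\{u:Y_u\le y\}$, for every $y$. It shows that $Z$ stochastically dominates the equal mixture of $Y$ and $\max(Y,Y')$. Therefore
$$R_+\ge1+\frac{\mathbb E|e^{\theta Y}-e^{\theta Y'}|}{4\Phi_+},\qquad R_-\le1-\frac{\mathbb E|e^{-\theta Y}-e^{-\theta Y'}|}{4\Phi_-}.$$
Let $m$ be a median of $Y$. A median minimizes mean absolute deviation, so
$$\mathbb E|e^{\pm\theta Y}-e^{\pm\theta Y'}|\ge\mathbb E|e^{\pm\theta Y}-e^{\pm\theta m}|\ge|\Phi_\pm-e^{\pm\theta m}| .$$

Suppose $\Phi_+\Phi_->4$. The two ratios $e^{\pm\theta m}/\Phi_\pm$ have product less than $1/4$, so one of them is less than $1/2$. Hence $R_+\ge9/8$ or $R_-\le7/8$. As also $R_-\le1\le R_+$, in both cases $1.01R_--0.98R_+\le-0.09$. Then (8) gives
$$\mathcal LV\le\tau^2H-0.03\,\tau H=-0.02\,\tau H .$$

By Lemma 3, $\Phi_+\Phi_-\le5$ w.h.p. Jensen's inequality gives $\Phi_+\ge e^{\theta\bar Y}$, so by (7) we have $\Phi_-\le5e^{-\theta(y_0-1)}$ w.h.p. Markov's inequality and the definition of $y_0$ now show that
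$$\text{w.h.p., at most a fraction }\tfrac1{32}\text{ of the clusters have }Y_u\le\ell_0/d+1.\tag{9}$$

### 4) Few clusters have a low level

For $\ell\ge0$, let $q_\ell$ be the fraction of clusters in layer $\ell\bmod d$ whose level is at most $\ell$. Let $q_{-1}$ be the fraction of traffic whose walk has no idle slot.

For $\ell\ge-1$, let $W_\ell$ be the fraction of walks whose highest level is at most $\ell+d$. This is the quantity $W$ of Lemma 4 for sets whose densities are $q_{\ell+1},\dots,q_{\ell+d}$ in some order.

**Lemma 5.** Let $-1\le\ell\le\ell_0$, and let $\beta>0$ be independent of $n$. If $W_\ell\le\beta$ w.h.p., then $q_\ell\le32J\beta$ w.h.p. ⋄

*Proof.* For $\ell=-1$ this follows from (5). For $\ell\ge0$, put $S=q_0+\dots+q_\ell$.

An arrival raises $S$ by at most $1/n$, and only if the chosen cluster has level at most $\ell+d$. By (5), such arrivals occur at rate at most $6dnHW_\ell$.

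A departure from a cluster of level at most $\ell$ lowers $S$ by $1/n$. By (6), each such cluster has at least $H/2$ busy slots and contributes at most $\ell/d+1\le2J/d$ to $nS$. There are thus at least $dnS/(2J)$ of them, and
$$\mathcal LS\le dH\Big(6W_\ell-\frac S{4J}\Big).$$
This is at most $-dH\beta$ when $W_\ell\le\beta$ and $S>28J\beta$. Lemma 3 gives $q_\ell\le S\le32J\beta$ w.h.p. ∎

We now apply Lemma 5 a number of times that does not depend on $n$. All bounds on $q_\ell$ and $W_\ell$ in the rest of this stage hold w.h.p. Since $2^d\ge4J$ and $d\ge8$,
$$32J\cdot2^{d-1}\le8^{d-1}.\tag{10}$$

*Initial bound.* Let $a_g$ be the fraction of clusters in layer $g$ with $Y_u\le\ell_0/d+1$. Apply Lemma 4(a) with $b_g=a_g+\sigma$. By (9) and the AM–GM inequality, $W_\ell\le2^{d-1}16^{-d}$ for every $\ell\le\ell_0$. Lemma 5 and (10) give $q_\ell\le2^{-d}/8\le e^{-1}/8$.

*Doubly exponential decay.* Define $F_0=\dots=F_{d-1}=1$ and $F_i=F_{i-1}+\dots+F_{i-d}$ for $i\ge d$. We claim that
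$$q_{\ell_0-i}\le b_i:=\max\{e^{-F_i}/8,\ \sigma\},\qquad 0\le i\le\ell_0+1.\tag{11}$$
The initial bound covers $i<d$. For $i\ge d$, the induction hypothesis, Lemma 4(a), Lemma 5 and (10) give
$$8q_{\ell_0-i}\le\prod_{j=1}^d(8b_{i-j}).$$
Every factor is at most one. If some $b_{i-j}$ equals $\sigma$, the product is at most $8\sigma$. Otherwise it equals $e^{-F_i}$. This proves (11).

Let $\varphi=2(1-2^{-d})$. Since $\sum_{j=1}^d\varphi^{-j}\ge1$, induction gives $F_i\ge\varphi^{i-d+1}$. For $i\ge\lceil J\rceil+d$, it follows that
$$F_i\ge2^{\lceil J\rceil+1}\Big(1-\frac{\lceil J\rceil+1}{4J}\Big)\ge2^J=\ln(1/x).$$
So $q_{\ell_0-i}\le\max(x,\sigma)$ for these $i$. If $\sigma\le x$, we already have $q_{-1}\le x$.

*Decay below $\sigma$.* Suppose $\sigma>x$. If $q_{\ell+1},\dots,q_{\ell+d}$ are all at most some $b\le\sigma$, then Lemma 4(b), Lemma 5 and (6) give $q_\ell\le M^{-1/5}b$. By induction on $j\ge0$,
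$$q_{\ell_0-i}\le\sigma M^{-j/5}\qquad\text{for }\lceil J\rceil+(j+1)d\le i\le\ell_0+1 .$$
Taking $j=10$ and $i=\ell_0+1$ gives $q_{-1}\le M^{-2}\le x$. In both cases, therefore,
$$q_{-1}\le x\quad\text{w.h.p.}\tag{12}$$

### 5) The loss rate

The drift of the mean idle count is
$$\mathcal L\bar Y=H-\bar Y-\lambda(1-q_{-1}).$$
Put $y_1=\max\{y_0,\ H(1-\rho+\rho x)\}$ and fix $\kappa>0$. If $\bar Y>y_1+\kappa$ and $q_{-1}\le x$, then $\lambda=\lambda_0\ge\rho H$, so $\mathcal L\bar Y\le-\kappa$. Lemma 3 and (12), with $\kappa$ arbitrarily small, give $\limsup\mathbb E\bar Y\le y_1$.

In stationarity, accepted requests arrive at rate $dn(H-\mathbb E\bar Y)$. Hence $\varepsilon=1-(H-\mathbb E\bar Y)/\lambda_0$. Since $\lambda_0\to\rho H$,
$$\limsup_{B\to\infty}\varepsilon\le\max\Big\{x,\ 1-\frac1\rho+\frac{y_0}{\rho H}\Big\}.$$
Finally, $dy_0=J+O(d)=J+O(\ln J)$ and $dH=(UM/\alpha)(1-O(M^{-1/4}))$. As $JM^{-1/4}=o(1)$, we obtain $y_0/H\le\alpha(J+c_1\ln J)/(UM)$ for a suitable constant $c_1$. This proves Theorem 3. ∎
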